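# Hidden Disparities over Time: Near-Optimal Category-Aware Fair Ranking under Changing Behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study category-aware fair ranking when the composition and the behaviour of user groups change arbitrarily. In each of $T$ periods, a platform deploys a mixture of $L$ ranking policies and then observes the groups and relevance labels of its users. We call a mixture stable if its utility gap in each category, summed over any $r$ consecutive periods, stays within a prescribed budget $B(r)$. We give a strategy that solves one convex program per period and loses $O(\sqrt{T\log L})$ utility to the best stable mixture. On every window of $n$ periods on which some mixture is stable, its own gaps are at most $\sqrt n+\Gamma(n)$, up to logarithmic factors, where

$$\Gamma(n)=\sup_{1\le d\le\min(L,n)}\min\big\{\sqrt d\,B(n/d),\ n/d\big\}.$$

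For every concave budget, gaps of order $\Gamma(T)$ are unavoidable in the worst case, even with three categories and exact aggregate parity. A budget $r^\beta$ with $\beta\ge1/2$ can thus be met up to logarithmic factors. A constant budget $b\in[1,T]$, in contrast, can force gaps of order $\min\{b\sqrt L,\ b^{2/3}T^{1/3}\}$.

## 1 INTRODUCTION

A job platform may serve women and men equally well overall while favouring one group on managerial offers and the other on administrative offers. Taturyan et al. (2026a) address such hidden disparities by requiring parity of utility inside each category. They fit a mixture of ranking policies under this requirement, with guarantees that survive changes in the share of each group. They leave open what happens when the groups themselves change their behaviour.

Such changes are routine. Interests follow hiring seasons, and users react to what they were shown before. Even the fairest mixture may then favour one group this week and the other next week. What can reasonably be asked of it is that its gaps do not build up. If some mixture has this property in hindsight, can a platform that does not know the future be about as fair, and as useful?

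The difficulty is that gaps cancel over time only for a platform that keeps the same mixture. A platform that moves between two mixtures can collect the positive gaps of both. Yet it must move in order to learn. We determine the cost of this effect up to logarithmic factors.

**Contributions** First, we define stability over time through a budget for each window length (Section 3). Second, we give a strategy for linear constraints with full feedback, which needs neither a stochastic model nor strict feasibility (Section 4). Its regret against stable mixtures has the same order as without constraints, and its gaps are controlled on every window that admits a stable mixture (Theorem 1). Third, for exact category-wise parity and concave budgets, we prove lower bounds that identify the minimax rate of the larger of gap and regret, up to logarithmic factors (Theorem 2). Finally, we treat benchmarks that change over time or that are fair only over whole seasons.

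**Related Works** The view of fairness as distributional stability is due to Taturyan et al. (2026a,b), whose guarantees use i.i.d. samples. Morik et al. (2020), Usunier et al. (2022) and Brantley et al. (2024) study online control of item exposure.

In adversarial online learning, one cannot in general compete with the best decision that is feasible only on average over the whole horizon (Mannor et al., 2009). Blum et al. (2018) prove a related impossibility for combining fair experts. Rates of order $\sqrt T$ are known for i.i.d. constraints under strict feasibility (Yu et al., 2017). They also hold, up to a logarithm, when the benchmark is feasible in every period (Sinha and Vaze, 2024).

The closest work is that of Liakopoulos et al. (2019), whose benchmark is feasible over every $H$ consecutive periods. For convex problems and a parameter $V\ge H$, they obtain regret $O(HT/V+\sqrt T)$ and violation $O(\sqrt{VT})$. This violation bound is never below $\sqrt{HT}$, and it becomes $H^{1/2}T^{3/4}$ when the regret is $O(\sqrt T)$. For linear problems, we obtain that order of regret with violation $\tilde O(H+\sqrt T)$ (Corollary 2). Braverman et al. (2025) study related pacing benchmarks for bandits with knapsacks.

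Several ingredients of our proof are borrowed. Sinha and Vaze (2024) use an exponential penalty to separate regret from violation. Quadratic corrections and exp-concavity appear in Hazan et al. (2007) and van Erven and Koolen (2016). We also use determinant doubling (Abbasi-Yadkori et al., 2011), Lindley's queue recursion, and classical dyadic and upcrossing arguments. What is new, to our knowledge, is a penalty on the whole accumulated excess over a candidate mixture that is made concave in the candidate.

**Notation** We write $[L]=\{1,\dots,L\}$, $\Delta_L$ for the probability simplex, and $\Lambda=\log(eL)$. Throughout, $L,T\ge2$. A *window* is a set of consecutive periods. The Bregman divergence of $R$ is $D_R(b,a)=R(b)-R(a)-\langle\nabla R(a),b-a\rangle$. The letter $C$ denotes universal constants, and $\tilde O$ hides logarithmic factors.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Users, policies, utility

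We use the model of Taturyan et al. (2026a). The catalogue $[m]$ is divided into categories $\mathcal I_1,\dots,\mathcal I_A$. A user $z=(x,g,y)$ has features $x$, a group $g\in\{0,1\}$ and a nonzero relevance vector $y\in\{0,1\}^m$. A policy $P$ maps $x$ to a random ranking, without access to $g$.

Positions carry weights $v_1\ge\dots\ge v_m\ge0$, with $v_1>0$. The exposure $\rho_i(P;x)$ is the expected weight of the position of item $i$. The normalized utility in category $a$ is

$$\overline U_a(P;z)=\frac{\sum_{i\in\mathcal I_a}\rho_i(P;x)\,y_i}{\sum_{j\le\|y\|_1}v_j}.$$

These utilities sum to at most one. Given a dictionary $P_1,\dots,P_L$ and $\alpha\in\Delta_L$, the utilities of the mixture $P^\alpha=\sum_\ell\alpha_\ell P_\ell$ are linear in $\alpha$.

### 2.2 Changing behaviour

In period $t\in[T]$, the platform chooses $\alpha_t\in\Delta_L$. It then observes a population $\mathcal D_t$ containing both groups, for instance the empirical distribution of that period's users. The populations are arbitrary and may depend on the platform's past choices. All comparisons are made on the realized sequence.

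For a policy $P$, set

$$\mathcal U^a_{g,t}(P)=\mathbb E_{\mathcal D_t}[\overline U_a(P;Z)\mid G=g],\qquad \gamma_{a,t}(P)=\mathcal U^a_{1,t}(P)-\mathcal U^a_{0,t}(P).$$

*Conditional utility parity* (CUP) asks that every gap $\gamma_{a,t}$ vanish. *Utility parity* (UP) asks this only of $\sum_a\gamma_{a,t}$.

Let $u_t\in[0,1]^L$ list the total expected utilities of $P_1,\dots,P_L$ under $\mathcal D_t$. The *regret* against $\alpha$ at time $t$ is $\sum_{s\le t}\langle u_s,\alpha-\alpha_s\rangle$.

## 3 PARITY AND STABILITY OVER TIME

### 3.1 Constraints and budgets

We consider $K$ constraints. Constraint $k$ is given by vectors $c^k_t\in[-1,1]^L$ computed from $\mathcal D_t$, and asks that $\langle c_t^k,\alpha_t\rangle$ be nonpositive on average. Typical choices for the $\ell$-th entry are:

- $\pm\gamma_{a,t}(P_\ell)$, for exact CUP;
- $(\pm\gamma_{a,t}(P_\ell)-\varepsilon_a)/2$, for CUP with tolerance $\varepsilon_a\in[0,1]$;
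- $f_a-\mathcal U^a_{g,t}(P_\ell)$, for a utility floor $f_a\in[0,1]$.

Floors guard against levelling down. Imposed on both groups, they extend by linearity to every fixed composition of the population.

Each constraint has a nondecreasing *budget* $B_k:[0,\infty)\to[0,\infty)$, chosen in advance. A constraint is *two-sided* if its negative is also a constraint, with the same budget. This is the case for exact CUP.

**Definition 1 (Stability).** A mixture $\alpha$ is *stable on a window $W$* if, for every $k$ and every window $W'\subseteq W$,

$$\sum_{t\in W'}\langle c_t^k,\alpha\rangle\le B_k(|W'|).$$

### 3.2 The cost of a budget

**Definition 2.** For $N\in\{L,\infty\}$, the *cost* of a budget $B$ over $n$ periods is

$$\Gamma_N(n;B)=\sup_{1\le d\le\min(N,n)}\min\big\{\sqrt d\,B(n/d),\ n/d\big\},$$

where $d$ ranges over real numbers.

To read this formula, cut a window into $d$ blocks. A stable mixture can hold a temporary gap $B(n/d)$ in each block, and these amounts combine in Euclidean norm. The cap $n/d$ and the restriction $d\le L$ limit how freely one mixture can choose its gaps in $d$ different blocks.

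The cost is nondecreasing in $n$ and subadditive in $B$. If $B(r)/\sqrt r$ is nondecreasing, then $\Gamma_N(n;B)\le B(n)$. For a constant budget $b\in[1,n]$,

$$\Gamma_L(n;b)=\min\{b\sqrt L,\ b^{2/3}n^{1/3}\}.$$

**Remark 1 (Sampling noise).** Suppose that a fixed mixture is almost surely stable on $[T]$ when each $c_t^k$ is replaced by its conditional mean given the past. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\eta$ it is stable for the observed vectors, with budgets $B_k(r)+\sqrt{2r\log(KT^2/\eta)}$. This adds only $\tilde O(\sqrt n)$ to the cost.

## 4 METHODOLOGY: CONCAVE PENALTIES

Lagrangian methods weight each period by a different multiplier, which breaks the cancellations on which a stable mixture relies. We instead penalize the difference between the platform's accumulated violation and that of a candidate mixture. An exponential of this difference is convex in the candidate. We subtract just enough curvature in the exponent to make it concave.

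### 4.1 Audits and ledgers

An *audit* is a pair $(k,W)$ of a constraint and a window. For a given audit, write $n=|W|$, and let $c_t=c_t^k$ for $t\in W$ and $c_t=0$ otherwise. A ledger records the violation of every candidate, with the help of auxiliary variables $\zeta$. We write $\omega=(\alpha,\zeta)$, and $\delta_\alpha$ for the mixture component of a vector $\delta$.

**Definition 3 (Ledger).** A *ledger of size $\sigma$* assigns to each $t\ge0$, using only the first $t$ periods, a compact convex set $\Omega_t$ of pairs $(\alpha,\zeta)$ with $\alpha\in\Delta_L$, a linear form $\lambda_t$, and a differentiable squared seminorm $R_t$. They must satisfy:

- **(L1)** $\Omega_t\subseteq\Omega_{t-1}$ and $R_t\ge R_{t-1}$.
- **(L2)** $\lambda_0=0$, and $\lambda_t(\omega)\ge\lambda_{t-1}(\omega)+\langle c_t,\alpha\rangle$ on $\Omega_t$.
- **(L3)** $R_t\le\sigma^2$ on $\Omega_t$.
- **(L4)** $D_{R_t}(\omega+\delta,\omega)\ge\lambda_t(\delta)^2+n\|\delta_\alpha\|_1^2$ for all vectors $\omega,\delta$.

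The ledger *admits* $\alpha$ at time $t$ if $(\alpha,\zeta)\in\Omega_t$ for some $\zeta$.

Let $N_k=L$ if constraint $k$ is two-sided, and $N_k=\infty$ otherwise.

**Lemma 1 (Small ledgers).** Every audit $(k,W)$ has a ledger that admits, at each time $t$, all mixtures stable on $W\cap[t]$. Its size is known in advance and satisfies

$$\sigma^2\le C\big(\Lambda+\log^3(2n)\big)\big(n+\Gamma_{N_k}(n;B_k)^2\big).$$

### 4.2 Problem formulation

Fix $J$ audits with their ledgers. For each of them, let $Q_t=\sum_{s\le t}\langle c_s,\alpha_s\rangle$ be the platform's accumulated violation, and define

$$\phi_t(\omega)=\frac{Q_t-\lambda_t(\omega)}{12\sigma}-\frac{R_t(\omega)}{12\sigma^2}-\frac{|W\cap[t]|}{n}.$$

An index $j$ identifies the audit. Put $\psi(\alpha)=8\Lambda\|\alpha\|_p^2$, where $p=1+1/\Lambda$, and $\tau=\sqrt{T/(128\Lambda)}$. The potential is

$$F_t(\alpha,\zeta^1,\dots,\zeta^J)=\sum_{s\le t}\langle u_s,\alpha-\alpha_s\rangle-\tau\psi(\alpha)+\frac1J\sum_{j=1}^Je^{\phi_t^j(\alpha,\zeta^j)}.$$

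Let $\mathcal K_t$ be the set of points with $(\alpha,\zeta^j)\in\Omega_t^j$ for all $j$. In period $t$, the platform deploys the mixture component of a solution of

$$\max_{\mathcal K_{t-1}}F_{t-1}.\tag{$\mathcal P_t$}$$

**Proposition 1 (Potential bound).** Suppose that $\mathcal K_t\neq\emptyset$. Then $F_t$ is concave on $\mathcal K_t$. The regret at time $t$ against any mixture admitted by all ledgers at that time is at most $1+\sqrt{2T\Lambda}$. Moreover, for every $j$,

$$Q_t^j\le\sigma_j\Big(14+12\log\big(J(1+T+\sqrt{2T\Lambda})\big)\Big).$$

### 4.3 Existence and feasibility

Our strategy works in phases, the first of which starts in period 1. A phase that starts in period $r$ discards the past. It runs $(\mathcal P_t)$ with all audits $(k,W)$, $W\subseteq\{r,\dots,T\}$, and the ledgers of Lemma 1. It ends after the first period $t$ for which no mixture is stable on $\{r,\dots,t\}$, a condition checked by linear programming.

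The program solved in each period is therefore feasible, and it has a solution by compactness. It maximizes a concave function under linear and convex quadratic constraints. The numbers of variables and constraints are polynomial in $K$, $L$ and $T$.

## 5 THEORETICAL GUARANTEES

**Theorem 1 (Upper bounds).** For all budgets and every sequence of populations, the strategy of Section 4.3 satisfies the following.

*1. Fairness.* Let $W$ be a window of length $n$ on which some mixture is stable. Then, for every $k$,

$$\sum_{t\in W}\langle c_t^k,\alpha_t\rangle\le C\log(2KT)\big(\sqrt\Lambda+\log^{3/2}(2n)\big)\big(\sqrt n+\Gamma_{N_k}(n;B_k)\big).$$

*2. Utility.* For every $t\le T$, the regret at time $t$ against any mixture stable on $[t]$ is at most $1+\sqrt{2T\Lambda}$.

The first statement is local. It holds whatever happened before $W$, and different windows may have different stable mixtures. The second statement does not depend on the budgets or on the number of constraints.

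In the i.i.d. case with a feasible mixture, Remark 1 gives average violations $\tilde O(n^{-1/2})$. This is the rate of Taturyan et al. (2026a), obtained here by a strategy that also withstands changes in behaviour.

**Theorem 2 (Lower bounds).** Consider exact CUP with a common concave budget $B$. There are a catalogue with three categories and a dictionary of $L$ policies such that, for every possibly randomized strategy, the following hold.

*1. Fairness.* There is a sequence of populations, with a mixture stable on $[T]$, for which

$$\mathbb E\max_a\Big|\sum_{t\le T}\gamma_{a,t}(P^{\alpha_t})\Big|\ge\frac{\Gamma_L(T;B)}{400}.$$

On this sequence, every policy satisfies UP in every period. The bound holds even for strategies that see $\mathcal D_t$ before choosing $\alpha_t$.

*2. Utility.* There is a sequence on which all mixtures are stable and the expected regret against the best one is at least $\sqrt T/4$.

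Consider then exact CUP with three categories, a concave budget, and sequences that admit a mixture stable on $[T]$. For the worst dictionary of size $L$, the minimax value of the larger of regret and gap is

$$\sqrt T+\Gamma_L(T;B),$$

up to logarithmic factors. For example, take the constant budget $b=\sqrt T$ and $L\ge T^{1/3}$. Some mixture keeps all its gaps below $\sqrt T$, yet gaps of order $T^{2/3}$ cannot be avoided, even if utility is ignored. This does not happen when aggregate parity is the only goal.

**Proposition 2 (Aggregate parity alone).** Consider only the two-sided constraint of UP, with a constant budget $b$. There is a strategy, with no utility guarantee, whose aggregate gap summed over any window is at most $2(1+b+\sqrt{2T\log L})$ in absolute value, whenever some mixture is stable on $[T]$.

The method also covers two other benchmarks. A *schedule* is a sequence of mixtures, one per period. Stability and regret extend to schedules by using the scheduled mixture in each period.

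**Corollary 1 (Changing benchmarks).** For every $M\ge1$, there is a strategy with the following property. If some schedule with at most $M$ constant pieces is stable on $[T]$, then both bounds of Theorem 1 hold, on all windows and against all such schedules. Here $N_k=\infty$, and $\Lambda$ is replaced by $M\log(eLT)$. The program has size exponential in $M$.

**Corollary 2 (Seasonal benchmarks).** Divide time into seasons of $H$ periods, with $2\le H\le T$. There is a strategy with the following property. Suppose that some mixture has a nonpositive sum for each constraint over each complete season. Then the regret against every such mixture is at most $1+\sqrt{2T\Lambda}$, and the violation on every window of length $n$ is at most

$$C\log(2KT)\sqrt\Lambda\,(\sqrt n+H).$$

A violation of order $H$ is unavoidable in the worst case.

## 6 CONCLUSION

When some mixture keeps its gaps within a budget, category-aware parity can be maintained under arbitrary changes in behaviour, with the same order of regret as without constraints. The extra cost falls on the gaps and is described by $\Gamma$. It is at most logarithmic for budgets $r^\beta$ with $\beta\ge1/2$, and can be polynomial for constant budgets.

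Our results assume that groups and full relevance labels are observed after each period. We have not optimized the logarithmic factors. We have also not determined the dependence on $L$ for one-sided constraints, or when the term $\sqrt n$ can be removed from the gap bound alone.

# Supplementary Material

## Organization

Appendix A gives three auxiliary lemmas. Appendix B proves the potential bound and constructs the ledgers. Appendix C proves the results of Section 5.

## A Auxiliary lemmas

**Lemma 2.** We have $0\le\psi\le8\Lambda$ on $\Delta_L$, and $D_\psi(b,a)\ge\|b-a\|_1^2$ for all $a,b\in\mathbb R^L$.

*Proof.* The first claim follows from $\|\alpha\|_p\le\|\alpha\|_1$. For $1<p\le2$, the Bregman divergence of $\|\cdot\|_p^2$ is at least $(p-1)\|b-a\|_p^2$. This is the differential form of the uniform convexity inequality of Ball et al. (1994). Hölder's inequality gives $\|\delta\|_1\le L^{1/(\Lambda+1)}\|\delta\|_p\le e\|\delta\|_p$, and $e^2<8$. ∎

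**Lemma 3.** Let $R$ be a differentiable squared seminorm with $R(a),R(b)\le\sigma^2$. Then

$$D_R(b,a)\le4\sigma^2\qquad\text{and}\qquad\langle\nabla R(a),b-a\rangle^2\le4\sigma^2D_R(b,a).$$

*Proof.* Let $s=\langle\nabla R(a),b\rangle$. The triangle inequality for $\sqrt R$ gives $s^2\le4R(a)R(b)$. Homogeneity gives $\langle\nabla R(a),a\rangle=2R(a)$. Hence $D_R(b,a)=R(a)+R(b)-s\le4\sigma^2$, and

$$(s-2R(a))^2\le4R(a)\big(R(b)-s+R(a)\big)=4R(a)D_R(b,a).\qquad∎$$

The next lemma says that a nonnegative path that rises slowly cannot have many large falls.

**Lemma 4.** Let $z_0=0$ and $z_1,\dots,z_d\ge0$. Suppose that $z_{j'}-z_j\le\Gamma\sqrt{(j'-j)/d}$ whenever $j<j'$. Then

$$\sum_{j=1}^d(z_j-z_{j-1})^2\le13\,\Gamma^2(1+\log d).$$

*Proof.* We may assume $\Gamma>0$. The positive increments contribute at most $\Gamma^2$.

To bound the others, interpolate $z$ linearly on $[0,d]$. An interval consists of at most two partial steps and a run of whole steps. The Cauchy–Schwarz inequality then gives $z(s')-z(s)\le\Gamma\sqrt{3(s'-s)/d}$ for $s<s'$.

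Fix $\epsilon>0$ and consider the strips $(i\epsilon/2,(i+1)\epsilon/2)$ for integers $i\ge0$. A *crossing* is an open time interval during which $z$ stays inside one strip and passes from one boundary to the other. Distinct crossings are disjoint.

Every step that falls by at least $\epsilon$ contains a downward crossing. Since $z(0)=0$, each strip has at least as many upward crossings as downward ones. An upward crossing lasts at least $d\epsilon^2/(12\Gamma^2)$. Therefore at most $12\Gamma^2/\epsilon^2$ steps fall by $\epsilon$ or more.

It follows that the square of the $i$-th largest fall is at most $12\Gamma^2/i$. Summing over $i\le d$ proves the claim. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 1

**Step 1: one audit.** Let $\omega_t\in\Omega_{t-1}$ be the component, for this audit, of the point selected in period $t$. Let $\omega\in\Omega_t$ and $\delta=\omega-\omega_t$. We claim that

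$$e^{\phi_t(\omega)}\le e^{\phi_{t-1}(\omega_t)}\big(1+\langle\nabla\phi_{t-1}(\omega_t),\delta\rangle\big).\tag{1}$$

Define $\nu\ge0$ by $\sigma^2\nu^2=D_{R_{t-1}}(\omega,\omega_t)$, and let $\mu=\langle\nabla\phi_{t-1}(\omega_t),\delta\rangle$. Both $\omega$ and $\omega_t$ lie in $\Omega_{t-1}$. By (L3), (L4) and Lemma 3,

$$\nu\le2,\qquad|\lambda_{t-1}(\delta)|\le\sigma\nu,\qquad|\langle\nabla R_{t-1}(\omega_t),\delta\rangle|\le2\sigma^2\nu,\qquad\|\delta_\alpha\|_1\le\frac{\sigma\nu}{\sqrt n}.$$

Hence $|\mu|\le\nu/12+\nu/6=\nu/4\le1/2$. Since $\lambda_{t-1}$ is linear,

$$\phi_{t-1}(\omega)=\phi_{t-1}(\omega_t)+\mu-\frac{\nu^2}{12}.\tag{2}$$

Next, (L2) gives

$$Q_t-\lambda_t(\omega)\le Q_{t-1}-\lambda_{t-1}(\omega)-\langle c_t,\delta_\alpha\rangle.$$

Together with $R_t\ge R_{t-1}$, this yields

$$\phi_t(\omega)-\phi_{t-1}(\omega)\le\mathbf 1\{t\in W\}\Big(\frac{\nu}{12\sqrt n}-\frac1n\Big)\le\frac{\nu^2}{576}.$$

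As $1/12-1/576\ge1/16$, we obtain

$$\phi_t(\omega)\le\phi_{t-1}(\omega_t)+\mu-\nu^2/16\le\phi_{t-1}(\omega_t)+\mu-\mu^2.$$

The inequality $e^{\mu-\mu^2}\le1+\mu$, valid for $\mu\ge-1/2$, proves (1).

Identity (2) and the bound on $\mu$ hold for any two points of $\Omega_{t-1}$. Thus $e^{\phi_{t-1}}$ lies below each of its tangents on that set, and is concave there. This holds for every time index, which proves the concavity of the potential.

**Step 2: the potential.** Let $\Psi_t(\alpha)=\sum_{s\le t}\langle u_s,\alpha-\alpha_s\rangle-\tau\psi(\alpha)$. The entries of $\delta_\alpha=\alpha-\alpha_t$ sum to zero, so $\langle u_t,\delta_\alpha\rangle\le\|\delta_\alpha\|_1/2$. By Lemma 2,

$$\Psi_t(\alpha)-\Psi_{t-1}(\alpha_t)-\langle\nabla\Psi_{t-1}(\alpha_t),\delta_\alpha\rangle\le\frac{\|\delta_\alpha\|_1}2-\tau\|\delta_\alpha\|_1^2\le\frac1{16\tau}.$$

Let $\mathbf w_t$ be the selected solution of $(\mathcal P_t)$. Adding the average of (1) over the audits, we find, for every $\mathbf w\in\mathcal K_t$,

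$$F_t(\mathbf w)\le F_{t-1}(\mathbf w_t)+\langle\nabla F_{t-1}(\mathbf w_t),\mathbf w-\mathbf w_t\rangle+\frac1{16\tau}.$$

The inner product is nonpositive, because $\mathbf w_t$ maximizes $F_{t-1}$ over the convex set $\mathcal K_{t-1}\supseteq\mathcal K_t$. Since $F_0\le1$, induction gives $F_t\le1+T/(16\tau)$ on $\mathcal K_t$.

We have $\psi\le8\Lambda$ and $T/(16\tau)+8\Lambda\tau=\sqrt{2T\Lambda}$. Every point of $\mathcal K_t$ therefore satisfies

$$\sum_{s\le t}\langle u_s,\alpha-\alpha_s\rangle+\frac1J\sum_je^{\phi_t^j(\alpha,\zeta^j)}\le1+\sqrt{2T\Lambda}.\tag{3}$$

**Step 3: conclusion.** Dropping the exponentials in (3) gives the regret bound.

For the violations, take any point of $\mathcal K_t$. The first sum in (3) is at least $-T$, so

$$\phi_t^j\le\log\big(J(1+T+\sqrt{2T\Lambda})\big).$$

Applying (L4) at the origin gives $\lambda_t(\omega)^2\le R_t(\omega)\le\sigma^2$ on $\Omega_t$. Hence $\phi_t^j\ge(Q_t^j-14\sigma_j)/(12\sigma_j)$, and the bound on $Q_t^j$ follows. ∎

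### B.2 Proof of Lemma 1

Number the periods of $W$ from $1$ to $n$. The ledger does not change outside $W$. Write $B=B_k$, $\Gamma=\Gamma_{N_k}(n;B)$ and $N=\min(N_k,n)$. We cut $W$ into blocks of length

$$h=\lfloor\max(\Gamma,n/N)\rfloor+1.$$

If $h\le r\le n$, then $n/r\in[1,N]$ and $r>\Gamma$. Definition 2, with $d=n/r$, gives

$$B(r)\le\Gamma\sqrt{r/n}\qquad(h\le r\le n).\tag{4}$$

**Step 1: completed blocks.** Let $\bar b=\lfloor n/h\rfloor$ and $\kappa=1+\lfloor\log_2n\rfloor$. For $\zeta\in\mathbb R^{\bar b}$, with the convention $\zeta_0=0$, define

$$E(\zeta)=\kappa\sum_{i=0}^{\kappa-1}\ \sum_{1\le j\le\bar b/2^i}\big(\zeta_{j2^i}-\zeta_{(j-1)2^i}\big)^2.$$

By the binary expansion of $b$, each $\zeta_b$ is a sum of at most $\kappa$ of these increments. Therefore

$$\zeta_b^2\le E(\zeta).\tag{5}$$

At time $t$, let $b=\lfloor t/h\rfloor$, and let $s_t=\sum_{r=bh+1}^tc_r$ be the sum over the unfinished block. Set

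$$\lambda_t(\alpha,\zeta)=\zeta_b+\langle s_t,\alpha\rangle.$$

Let $\Omega_t$ consist of the pairs such that $\alpha$ is stable on $[t]$, $E(\zeta)\le26\kappa^3\Gamma^2$, and

$$\zeta_j\ge\zeta_{j-1}+\sum_{r=(j-1)h+1}^{jh}\langle c_r,\alpha\rangle\qquad(1\le j\le b).\tag{6}$$

These sets are compact, convex and nested. Condition (L2) is an equality inside a block, and it follows from (6) at the end of a block.

**Step 2: stable mixtures are admitted.** Let $\alpha$ be stable on $[t]$. Define its queue by $q_0=0$ and $q_r=\max(0,q_{r-1}+\langle c_r,\alpha\rangle)$. Take $\zeta_j=q_{jh}$ for $j\le b$, and $\zeta_j=\zeta_b$ for $j>b$. Then (6) holds.

Let $r<r'\le t$. If the queue does not vanish in $(r,r']$, then $q_{r'}-q_r$ is the sum of $\langle c_s,\alpha\rangle$ over that window. Otherwise $q_{r'}$ is the sum since the last zero. In both cases, stability gives $q_{r'}-q_r\le B(r'-r)$. By (4),

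$$\zeta_{j'}-\zeta_j\le\Gamma\sqrt{(j'-j)/\bar b}\qquad(j<j').$$

For each $i$ with $2^i\le\bar b$, the sequence $(\zeta_{j2^i})_j$ thus satisfies Lemma 4 with $d=\lfloor\bar b/2^i\rfloor$. Hence

$$E(\zeta)\le13\kappa^2\Gamma^2(1+\log n)\le26\kappa^3\Gamma^2,$$

and $(\alpha,\zeta)\in\Omega_t$.

**Step 3: the unfinished block.** By (5),

$$\lambda_t(\delta)^2\le2E(\delta_\zeta)+2\langle s_t,\delta_\alpha\rangle^2.\tag{7}$$

We dominate the last term in one of two ways.

*Case 1: $n/N\le\max(\Gamma,1)$.* Then $h\le\Gamma+2$. Take

$$R_t=2E(\zeta)+(n+2h^2)\psi(\alpha).$$

Since $\|s_t\|_\infty\le h$, inequality (7) and Lemma 2 give (L4). Condition (L3) holds with $\sigma^2=52\kappa^3\Gamma^2+8\Lambda(n+2h^2)$.

*Case 2: $n/N>\max(\Gamma,1)$.* Then $N<n$, so the constraint is two-sided and $N=L$. Taking $d=L$ in Definition 2 gives $\sqrt L\,B(n/L)\le\Gamma$. An unfinished block has at most $h-1\le n/L$ periods. On $\Omega_t$, we therefore have

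$$\langle s_r,\alpha\rangle^2\le\Gamma^2/L\qquad(r\le t).\tag{8}$$

Let $\Sigma_0$ be the identity matrix. Set $\Sigma_t=\Sigma_{t-1}+s_ts_t^\top$ if $s_t^\top\Sigma_{t-1}^{-1}s_t>1$, and $\Sigma_t=\Sigma_{t-1}$ otherwise. In both cases $s_ts_t^\top\preceq\Sigma_t$. By (7) and Lemma 2,

$$R_t=2E(\zeta)+2\alpha^\top\Sigma_t\alpha+n\psi(\alpha)$$

satisfies (L4).

Each update at least doubles the determinant, while $\det\Sigma_t\le(\operatorname{tr}\Sigma_t/L)^L\le(1+n^3)^L$. There are thus at most $L\log_2(1+n^3)$ updates. By (8), condition (L3) holds with

$$\sigma^2=52\kappa^3\Gamma^2+2+2\Gamma^2\log_2(1+n^3)+8\Lambda n.$$

In both cases, $R_t$ is nondecreasing in $t$. It is a sum of differentiable squared seminorms, hence is one itself. Both values of $\sigma^2$ satisfy the stated bound. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 1

If $\alpha$ is stable on $[t]$, the first phase contains $[t]$, and all its ledgers admit $\alpha$ at time $t$. Proposition 1 gives the second statement.

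The first statement is trivial if $\Lambda>T$, since its right-hand side then exceeds $n$. Assume $\Lambda\le T$. As $J\le KT^2$, the logarithm in Proposition 1 is at most $C\log(2KT)$.

Suppose that some mixture is stable on $W$. Then $W$ meets at most two phases. Otherwise it would contain a completed phase, on which no mixture is stable.

Remove from $W$ the last period of each of these phases. This changes the sum by at most 2 and leaves at most two windows $W'$, each inside one phase. For each of them, some mixture is stable from the start of the phase to the end of $W'$, because the phase continues afterwards.

Proposition 1 therefore applies to the audit $(k,W')$ at the end of $W'$. We conclude by Lemma 1, whose bound is nondecreasing in the window length. ∎

### C.2 Proof of Theorem 2

**The ranking instance.** Take three items, one per category, and $v=(1,0,0)$. Features lie in $\{1,2,3\}^L$, and policy $P_\ell$ ranks item $x_\ell$ first.

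For the first statement, all items are relevant to all users. Every policy then has total utility one, so UP always holds. In group 0, each $x_\ell$ is uniform. In group 1, the coordinates are independent and $\Pr(x_\ell=a)=1/3+\gamma_{a,t}(P_\ell)$. This realizes any gaps in $[-1/3,1/3]$ that sum to zero over the categories.

**Lemma 5.** Let $d\ge1$ be a power of 4 and $h\ge1$ an integer, with $2d\le L$ and $2dh\le T$. Let $0\le\theta\le1/\sqrt d$. There is a random sequence of populations, with zero gaps after period $2dh$, such that:

(i) for every realization, some mixture has all its gaps in $[-\theta/2,\theta/2]$, and in each category they sum to zero over each of the first $d$ blocks of $2h$ periods;

(ii) every strategy, even one that sees $\mathcal D_t$ before choosing $\alpha_t$, satisfies

$$\mathbb E\max_a\Big|\sum_t\gamma_{a,t}(P^{\alpha_t})\Big|\ge\frac{h\theta\sqrt d}{32}.$$

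*Proof.* The policies will exchange gap between categories 1 and 2 at a rate that follows a random walk. The mixture chosen in hindsight gains from every move of this rate, whereas an online strategy gains nothing in expectation.

Let $\epsilon_1,\dots,\epsilon_d$ be independent uniform signs. Define

$$w_0=0,\qquad\chi_b=\mathbf 1\{|w_{b-1}|<1\},\qquad w_b=w_{b-1}+\chi_b\epsilon_b/\sqrt d.$$

Since $\sqrt d$ is an integer, this martingale stays in $[-1,1]$. We have $\mathbb Ew_d^2=d^{-1}\mathbb E\sum_b\chi_b$. The left side is at least $\Pr(|w_d|=1)$, and the right side is at least $\Pr(|w_d|<1)$. Hence

$$\mathbb E\sum_b\chi_b\ge d/2.\tag{9}$$

Let $\mathsf H$ be a $d\times d$ Hadamard matrix. Let $\mathsf S$ be a $d\times L$ sign matrix whose columns include those of $\mathsf H$ and of $-\mathsf H$.

In the first half of block $b$, set $(\iota,w)=(1,w_{b-1})$. In its second half, set $(\iota,w)=(-1,w_b)$. Define

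$$\gamma_{1,t}(P_\ell)=\frac{\chi_b\,\iota\,\mathsf S_{b\ell}}8,\qquad\gamma_{2,t}=-w\,\gamma_{1,t}+\frac{\chi_b\theta}{16\sqrt d},\qquad\gamma_{3,t}=-\gamma_{1,t}-\gamma_{2,t}.$$

All gaps are at most $5/16<1/3$ in absolute value, so they can be realized.

*(i)* The vector $\beta=-\theta\mathsf H^{-1}\epsilon$ has $\|\beta\|_2=\theta$, so $\|\beta\|_1\le1$. Thus $\mathsf H\beta$ lies in the convex hull of the columns of $\pm\mathsf H$, and some $\alpha\in\Delta_L$ satisfies $\mathsf S\alpha=-\theta\epsilon$.

The gaps of this mixture are at most $5\theta/16$ in absolute value. Over block $b$, its first gap sums to zero. Its second gap sums to

$$\frac{\chi_bh}8\Big(-\theta\epsilon_b(w_b-w_{b-1})+\frac\theta{\sqrt d}\Big)=0.$$

The third gap then sums to zero as well.

*(ii)* Let $Q_a=\sum_t\gamma_{a,t}(P^{\alpha_t})$. Consider a period of block $b$ in which $w=w_j$. The populations up to and including this period depend only on $\epsilon_1,\dots,\epsilon_j$. Given these signs and the strategy's own randomness, the gaps of $P^{\alpha_t}$ are fixed and $w_d$ has mean $w_j$. Therefore

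$$\mathbb E\big[w_d\,\gamma_{1,t}(P^{\alpha_t})+\gamma_{2,t}(P^{\alpha_t})\big]=\frac{\theta\,\mathbb E\chi_b}{16\sqrt d}.$$

Summing over periods and using (9) gives $\mathbb E[w_dQ_1+Q_2]\ge h\theta\sqrt d/16$. Since $|w_d|\le1$, the claim follows. ∎

**Proof of the first statement.** Since $B$ is concave and nonnegative, $B(r)/r$ is nonincreasing and $B$ is continuous on $(0,\infty)$. Let $d'\in[1,\min(L,T)]$ attain $\Gamma_L(T;B)$. Let $d$ be the largest power of 4 not exceeding $\max(1,d'/2)$. Then $d'/8\le d\le d'$ and $2d\le\min(L,T)$.

Apply Lemma 5 with

$$h=\lfloor T/(2d)\rfloor\ge T/(4d'),\qquad\theta=\min\{1/\sqrt d,\ B(h)/h\}.$$

The accumulated gaps of the mixture in (i) vanish at the ends of blocks, so they never exceed $h\theta/2$ in absolute value. On a window of length $r$, its gaps therefore sum, in absolute value, to at most

$$\tfrac\theta2\min(r,2h)\le\theta\min(r,h)\le B(r).$$

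So this mixture is stable on $[T]$.

Since $B(h)\ge B(T/d')/4$, the bound in (ii) equals

$$\frac1{32}\min\{h,\ \sqrt d\,B(h)\}\ge\frac{\Gamma_L(T;B)}{32\cdot4\sqrt8}\ge\frac{\Gamma_L(T;B)}{400}.$$

Some realization of the signs attains at least this average.

**Proof of the second statement.** In each period, both groups consist of users with the same features, for whom only item 1 is relevant. A fair coin chooses $(x_1,x_2)=(1,2)$ or $(2,1)$, and $x_\ell=3$ for $\ell>2$. All gaps vanish.

Any strategy has expected total utility at most $T/2$. The better of $P_1$ and $P_2$ has total utility $T/2+|X|/2$, where $X$ is a sum of $T$ independent signs. By Hölder's inequality,

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{T/3}.$$

Some realization therefore gives expected regret at least $\sqrt T/4$. ∎

### C.3 Proof of Proposition 2

For losses in $[-1,1]$, exponential weights tuned to horizon $T$ has regret at most $\sqrt{2T\log L}$ at every time up to $T$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, after rescaling).

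Let $Q_t$ be the platform's accumulated aggregate gap. Set $\iota_t=1$ if $Q_{t-1}\ge0$, and $\iota_t=-1$ otherwise. Run exponential weights on the losses $\iota_t\sum_a\gamma_{a,t}(P_\ell)$, and restart it whenever $\iota_t$ changes.

At the start of a run, the accumulated gap is at most 1 in absolute value. Comparing with the stable mixture since that time gives $\iota_tQ_t\le1+b+\sqrt{2T\log L}$. Also $\iota_tQ_t\ge\iota_tQ_{t-1}-1\ge-1$. This bounds $|Q_t|$, and a sum over a window is a difference of two such values. ∎

### C.4 Proof of Corollary 1

The proof of Theorem 1 uses only the vectors $u_t$ and $c_t^k$. Apply it to the dictionary whose elements are the sequences $(\ell_t)\in[L]^T$ with at most $M$ constant pieces. In period $t$, such a sequence has the utility and the constraint values of $P_{\ell_t}$. There are at most $(LT)^M$ sequences.

In each period, the platform deploys the marginal law of $\ell_t$ under its current mixture of sequences. A schedule with at most $M$ pieces is itself such a mixture, obtained by drawing one policy independently for each piece. It has the same utilities and constraint values, so it is stable in the enlarged problem. ∎

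### C.5 Proof of Corollary 2

Use the audits $(k,W)$ whose window starts at the beginning of a season, with no auxiliary variables. Let $s_t$ be the sum of the vectors $c_r$ over the unfinished season, so that $s_t=0$ when a season ends. Let $\Omega_t$ be the set of mixtures with a nonpositive sum over every season of $W$ completed by time $t$. Take

$$\lambda_t(\alpha)=\langle s_t,\alpha\rangle,\qquad R_t=(n+H^2)\psi,$$

and leave all three objects unchanged outside $W$.

Condition (L2) is an equality inside a season. At the end of a season, it is the inequality that defines $\Omega_t$. Since $\|s_t\|_\infty\le H$, Lemma 2 gives (L3) and (L4) with $\sigma^2=8\Lambda(n+H^2)$.

These ledgers admit every benchmark mixture at all times, so Proposition 1 applies. As in Appendix C.1, we may assume $\Lambda\le T$ when bounding the violations. Any window becomes an audited one, or empty, after removing fewer than $H$ initial periods. This proves both upper bounds.

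For the lower bound, apply Lemma 5 with $d=1$, $\theta=1$ and $h=\lfloor H/2\rfloor$. The mixture in (i) has zero total gap over every season. By (ii), every strategy has an expected gap of at least $\lfloor H/2\rfloor/32$. ∎
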